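# On the Compatibility of Privacy and Exact Fairness for Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a differentially private learner can give exactly equal opportunity to every group in an overlapping family. Rates are averaged over the randomness of training, and the classifier may use group membership. The answer is governed by one number, the circuit imbalance $\kappa$ of the group membership matrix. Suppose the groups cut the population into $N$ cells whose membership vectors are linearly dependent. Then every accurate, exactly fair, $\epsilon$-differentially private learner needs $\Omega(\kappa/\epsilon)$ examples. Conversely, for constant accuracy and cell base rates bounded away from zero, $\tilde O(N(\kappa+\ln|\mathcal H|)/\epsilon)$ examples suffice to agnostically learn any finite class $\mathcal H$. With $k$ values per protected attribute, the cost is polynomial in $k$ for two attributes and exponential for three. For equalized odds no sample size suffices. Already with two binary attributes, there is a distribution that has a fair Bayes optimal classifier, yet on which no exactly fair learner beats a constant classifier.

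## 1 Introduction

A model trained on personal records is often asked to protect the people in its training set and to treat the people it classifies equitably. Cummings et al. [2019] asked whether these two demands can be met together. They gave private learners that are approximately fair, and argued that exact fairness is out of reach. Their reason is that an $\epsilon$-differentially private algorithm has the same possible outputs on every input, so its outputs cannot all be both accurate and exactly fair.

That argument concerns each output separately. An applicant's chance of approval also depends on the randomness of training, and the argument does not say whether these chances can be made exactly equal. Moreover, an applicant usually belongs to several protected groups at once. If a lender must equalize approval rates by race, by sex and by age, then a correction made for one group disturbs the others. For which families of groups can a private learner give everyone exactly equal opportunity, and how much data does it need? The answer turns out to depend sharply on how the groups overlap.

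### 1.1 Our Contributions

We call a learner exactly fair if, on every distribution, all groups have the same true positive rate when the probability includes the training sample and the learner's coins. We obtain three results.

**A characterization for equal opportunity.** Let $N$ be the number of cells and $\kappa$ the circuit imbalance (Definition 5). If the cells' membership vectors are linearly dependent, accurate and exactly fair private learning requires $\Omega(\kappa/\epsilon)$ examples (Theorem 1). We give an $\epsilon$-differentially private, exactly fair learner that reaches excess error $\alpha$ with
$$\tilde O\left(\frac{N(\kappa+\ln|\mathcal H|)}{\epsilon(\alpha\eta)^4}\right)$$
examples, provided every cell has base rate at least $\eta$ (Theorem 3). The one classifier it releases is then also approximately fair with high probability. For constant $\alpha$ and $\eta$, polynomially many examples in the number of groups therefore suffice exactly when $\kappa$ is polynomial (Corollary 1). The learner is also nearly optimal on each individual distribution (Proposition 1). Our upper and lower bounds differ by a factor of $N$, logarithms, and powers of $\alpha$ and $\eta$.

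**A dichotomy for protected attributes.** For two attributes with $k$ values each, $\kappa=2k$. For $r\ge3$ attributes, $\kappa=r^{\Theta(rk)}$. More generally, for a fixed collection of marginal tables, the cost is polynomial in $k$ if there are at most two maximal tables and exponential otherwise (Theorem 5).

**An impossibility theorem for equalized odds.** Whenever the membership vectors are dependent, exact equalized odds forces trivial accuracy on some distribution at every sample size. Any constant advantage on that distribution forces a disparity of order $\min\{1,\,1/\sqrt n+1/(\epsilon n)\}$ on a nearby one, even after averaging over training (Theorem 2).

With finite samples, both lower bounds have a component that persists without privacy. With full distributional access, the setting of Cummings et al. [2019], they are due to privacy alone.

### 1.2 Related Work

Equal opportunity and equalized odds are due to Hardt et al. [2016]. Kearns et al. [2018] and Yang et al. [2020] study overlapping groups. Agarwal [2021] proves an impossibility theorem in the spirit of Cummings et al. [2019] that also covers approximate fairness. These theorems constrain every output, so they are consistent with our algorithm. Private learners with approximate fairness guarantees include those of Jagielski et al. [2019], Say et al. [2025] and Xue and Yu [2026]. Our first stage solves a linear program on noisy statistics, as Jagielski et al. do.

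Exact guarantees that hold on average over the sample come from conformal prediction [Vovk et al., 2005], whose exchangeability argument we use in Lemma 4. Chzhen and Schreuder [2022] obtain exact demographic parity for disjoint groups in this way, and Gibbs et al. [2025] obtain exact coverage for overlapping groups. Neither method is private. The private prediction sets of Angelopoulos et al. [2022] have conservative coverage. Khalili et al. [2021] give distributional conditions under which the exponential mechanism is perfectly fair in a selection problem.

Circuit imbalance is a condition number from linear programming, surveyed by Ekbatani et al. [2022]. Lemma 6 begins with a standard proximity argument from that area. Its square-root loss parallels the bound of Blum et al. [2024] for equal opportunity under data corruption. The contrast between two-way and three-way tables is well known in optimization and algebraic statistics [De Loera and Onn, 2006, Bernstein and O'Neill, 2017], and Section 5 gives direct proofs of the bounds we need. To our knowledge, these notions have not previously been tied to the sample complexity of private or fair learning.

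## 2 Preliminaries

A record is a triple $z=(x,c,y)$. The features $x$ range over a set containing $0$ and $1$, the label $y$ is binary, and $c$ lies in a set $\mathcal C$ of $N$ *cells*. The protected groups form a family $\mathcal G$ of subsets of $\mathcal C$, with $\mathcal C\in\mathcal G$. No two cells belong to exactly the same groups. For example, a cell may be a combination of race and sex, with one group for each race and one for each sex.

A classifier gives a probability $h(x,c)\in[0,1]$ of predicting $1$. Its error on a distribution $D$ is $err(h)=\mathbb E|h(x,c)-y|$. We write $\mathbf 1_c$ for the indicator that a record lies in cell $c$, and $\mu_c=\mathbb E[\mathbf 1_c\,y]$.

### 2.1 Differential Privacy

Following Cummings et al. [2019], we consider two kinds of database. Two *samples* are neighbors if they differ in one record. Two *distributions* are neighbors if their statistical distance $\|D-D'\|_{SD}$ is at most a given $\zeta$. Unless we mention distributional access, the learner receives an i.i.d. sample.

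**Definition 1** (Differential privacy [Dwork et al., 2006])**.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(Z)\in E]\le e^\epsilon\Pr[\mathcal A(Z')\in E]+\delta$ for all neighbors $Z,Z'$ and all events $E$. We omit $\delta$ when it is zero.

Appendix A states the standard tools that we use.

### 2.2 Exact Fairness

The *flow* of a classifier $h$ relative to a rate $p\in[0,1]$ is the vector $u(h,p)\in\mathbb R^{\mathcal C}$ with entries
$$u_c(h,p)=\mathbb E[\mathbf 1_c\,y\,(h-p)].$$
It measures each cell's surplus of true positives. The flows that cancel within every group form the subspace
$$K=\Big\{u\in\mathbb R^{\mathcal C}:\ \sum_{c\in g}u_c=0\text{ for all }g\in\mathcal G\Big\}.$$

**Definition 2** (Equal opportunity and equalized odds)**.** A classifier $h$ satisfies equal opportunity on $D$, with rate $p$, if $u(h,p)\in K$. Equivalently, every group with positively labeled mass has true positive rate $p$. It satisfies equalized odds if the false positive rates are also equal.

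Let $\Gamma(h)$ be the largest difference between the true positive rates of two groups. Let $\Gamma^{\rm odds}(h)$ be the larger of $\Gamma(h)$ and its analog for false positive rates. Undefined rates are ignored.

**Definition 3** (Exactly fair learner)**.** The *mean classifier* $\bar h_D$ of a learner is the pointwise expectation of its output when its data come from $D$. The learner is *exactly fair* if $\bar h_D$ satisfies equal opportunity on $D$ for every $D$. Exact fairness for equalized odds is defined in the same way.

Flows are linear in $(h,p)$, so a mixture of fair classifiers is fair. Our lower bounds therefore also apply to learners whose every output is fair.

### 2.3 Agnostic PAC Learning

Let $\mathcal H$ be a finite class of binary classifiers. Enlarging it by a constant factor, we assume that it contains both constants and is closed under complement. Let $\overline{\mathcal H}$ consist of the classifiers that agree, in each cell, with some mixture of $\mathcal H$. The mixture may depend on the cell. Let $OPT$ be the least error of a classifier in $\overline{\mathcal H}$ that satisfies equal opportunity.

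We say that $D$ has *base rates at least $\eta$* if $\mu_c\ge\eta\,\mathbb E[\mathbf 1_c]$ for every $c$. Cells and groups may still be arbitrarily small or empty. We need this condition only for accuracy and for approximate fairness of the released classifier.

**Definition 4** (Accuracy)**.** A learner is $(\alpha,\beta,\eta)$-accurate if, on every $D$ with base rates at least $\eta$, its output satisfies $err(h)\le OPT+\alpha$ with probability at least $1-\beta$.

### 2.4 Circuit Imbalance

A *circuit* is a nonzero $v\in K$ with minimal support. Equivalently, every vector of $K$ supported within $\operatorname{supp}v$ is a multiple of $v$.

**Definition 5** (Circuit imbalance)**.** If $K=\{0\}$, set $\kappa=1$. Otherwise,
$$\kappa=\max_{v\text{ a circuit}}\ \frac{\|v\|_1}{\min_{c\in\operatorname{supp}v}|v_c|}.$$

This is an $\ell_1$ version of the usual measure, which has $\|v\|_\infty$ in the numerator.

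The condition $K\neq\{0\}$ says that the cells' membership vectors are linearly dependent. It fails for a partition into disjoint groups, and it holds for two binary attributes.

The entries of a circuit sum to zero because $\mathcal C\in\mathcal G$. At least two entries are positive and at least two are negative, since a $0/1$ vector is never a convex combination of other $0/1$ vectors. Hence $\kappa\ge4$ whenever $K\ne\{0\}$.

## 3 When Exact Fairness with Differential Privacy is Impossible

Both lower bounds use the fact that the mean classifier of a private learner changes slowly with the distribution.

**Lemma 1.** Let $\|D-D'\|_{SD}\le\tau$. An $(\epsilon,\delta)$-differentially private learner with $n$ examples satisfies $|\bar h_D-\bar h_{D'}|\le n\tau\min\{1,\epsilon+\delta\}$ pointwise. With distributional access, the bound is $\lceil\tau/\zeta\rceil(\epsilon+\delta)$.

*Proof.* The output distributions on neighboring databases have statistical distance at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$, and also at most $1$. Samples from $D$ and $D'$ can be coupled to differ in at most $n\tau$ records in expectation. With distributional access, the segment from $D$ to $D'$ splits into $\lceil\tau/\zeta\rceil$ steps between neighbors. Apply the triangle inequality in both cases. □

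A circuit is a minimal way for cells to deviate from the common rate while every group stays balanced. If its lightest cell disappears, the whole pattern becomes unfair. A private learner can hardly tell whether that cell is present.

**Theorem 1.** Suppose $K\ne\{0\}$. There is a distribution $D$ with base rates at least $1/3$, on which $OPT\le1/4$ and every constant classifier has error $1/2$, with the following property. Every exactly fair, $(\epsilon,\delta)$-differentially private learner with $n$ examples satisfies
$$err(\bar h_D)\ge\frac12-\frac{1+3n\min\{1,\epsilon+\delta\}}{2\kappa}.$$
In particular, if the learner is $(\alpha,\beta,1/3)$-accurate with $\alpha+\beta\le1/16$, then
$$n\ge\frac{\kappa}{24\min\{1,\epsilon+\delta\}}.$$

*Proof.* Take a circuit $v$ with $\|v\|_1=1$ and a cell $c_0$ with $|v_{c_0}|=1/\kappa$. All records have $x=0$. Each cell $c$ receives mass $|v_c|/2$ with label $1$. Cells with $v_c<0$ also receive mass $|v_c|$ with label $0$.

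Each label has total mass $1/2$, so constant classifiers have error $1/2$. The classifier $h^*=\mathbf 1[v_c>0]$ lies in $\overline{\mathcal H}$ and has error $1/4$. It is fair because $u(h^*,1/2)=v/4$.

Let $D'$ be $D$ conditioned on $c\ne c_0$, so that $\|D-D'\|_{SD}\le3/(2\kappa)$. For some rate $p$, the flow of $\bar h_{D'}$ on $D'$ lies in $K$. This flow is supported on a proper subset of $\operatorname{supp}v$, so it is zero. Hence $\bar h_{D'}(0,c)=p$ for every $c\in\operatorname{supp}v\setminus\{c_0\}$.

The prediction on $c_0$ affects the error on $D$ by at most $1/(2\kappa)$. Thus $\bar h_{D'}$ has error at least $1/2-1/(2\kappa)$ on $D$, and Lemma 1 gives the first claim. For the second, use $err(\bar h_D)\le1/4+\alpha+\beta\le5/16$ and $\kappa\ge4$. □

For equalized odds, an arbitrarily small reweighting of one cell does the same damage as deleting it.

**Theorem 2.** Suppose $K\ne\{0\}$. There is a distribution $D$ on which every constant classifier has error $1/2$, while $h(x,c)=x$ is Bayes optimal, satisfies equalized odds and has error $1/4$, with the following property. Suppose an $(\epsilon,\delta)$-differentially private learner with $n$ examples has $err(\bar h_D)\le1/2-\xi$, where $\xi>0$ and $\epsilon=\infty$ is allowed. Then on some distribution $D'$,
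$$\Gamma^{\rm odds}(\bar h_{D'})=\Omega\left(\xi^2\min\Big\{1,\ \frac1{\sqrt n}+\frac1{n(\epsilon+\delta)}\Big\}\right).$$
The implied constant depends only on $\mathcal G$, and $D'$ also has a Bayes optimal classifier satisfying equalized odds. In particular, no finite-sample learner that is exactly fair for equalized odds has expected error below $1/2$ on $D$.

*Proof.* Take a circuit $v$ with $\|v\|_1=1$, and let $S_+$ and $S_-$ be its positive and negative cells. Under $D$, cell $c$ has mass $|v_c|$ and a uniformly random label. In $S_+$ we set $x=y$, and in $S_-$ we set $x=0$.

The classifier $h=x$ is Bayes optimal, has error $1/4$ and makes no false positives. Its flow relative to $1/2$ is $v/4$, so it satisfies equalized odds.

For any classifier $h$, let $t_y(c)$ be its prediction on the unique record with cell $c$ and label $y$. Note that $t_0=t_1$ on $S_-$. Setting $\sigma_y(h)=\sum_cv_ct_y(c)$, we have
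$$err(h)=\tfrac12-\tfrac12\big(\sigma_1(h)-\sigma_0(h)\big).$$
So we can fix a label $y$ with $|\sigma_y(\bar h_D)|\ge\xi$.

Choose distinct cells $c_1,c_2\in S_-$, and set
$$\Lambda=\max\big\{1,\min\{\sqrt n,\,n(\epsilon+\delta)\}\big\},\qquad\rho=\frac{\xi}{2\Lambda}.$$
Obtain $D'$ by multiplying the mass of the record with cell $c_1$ and label $y$ by $1+\rho$ and renormalizing. On $D'$, predicting $x$ in $S_+$ and the fixed label $y$ in $S_-$ is Bayes optimal. This classifier is constant on records with label $y$. For the other label, its flow relative to $1/2$ is proportional to $v$. Hence it satisfies equalized odds.

The density of $D'$ with respect to $D$ is within $\rho$ of $1$. Thus $\|D-D'\|_{SD}\le\rho$ and $KL(D'\|D)\le\rho^2$. Lemma 1 and Pinsker's inequality for the $n$-fold products give $|\bar h_D-\bar h_{D'}|\le\rho\Lambda$. Therefore
$$|\sigma_y(\bar h_{D'})|\ge\xi/2.\tag{1}$$

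Now let $t_0,t_1$ refer to $\bar h_{D'}$, and let $\tau=\Gamma^{\rm odds}(\bar h_{D'})$. For a label $\ell$, let $p_\ell$ be the overall rate and let $w^\ell$ be the distribution of the cell given that label, both under $D'$. Every group sum of the vector $\big(w^\ell_c(t_\ell(c)-p_\ell)\big)_c$ has absolute value at most $\tau$.

On vectors supported in $\operatorname{supp}v$, the group-sum map has kernel spanned by $v$. The vector above is therefore within $O(\tau)$ of a multiple of $v$. Dividing by $w_c^\ell$, we find numbers $s_0,s_1$ such that
$$t_\ell(c)=p_\ell+s_\ell\operatorname{sign}(v_c)+O(\tau)$$
for all $\ell$ and all $c\in\operatorname{supp}v$, with the single exception
$$t_y(c_1)=p_y-\frac{s_y}{1+\rho}+O(\tau).$$

The difference $t_\ell(c_1)-t_\ell(c_2)$ does not depend on $\ell$. For $\ell=1-y$ it is $O(\tau)$, and for $\ell=y$ it is $s_y\rho/(1+\rho)+O(\tau)$. Hence $s_y=O(\tau/\rho)$. Since $\sum_cv_c=0$, this gives $\sigma_y(\bar h_{D'})=O(\tau/\rho)$. Comparing with (1) yields $\tau=\Omega(\xi\rho)=\Omega(\xi^2/\Lambda)$. □

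The argument also applies with distributional access. Take $\rho=\min\{\zeta,1/4\}$. Exact equalized odds gives $\sigma_y(\bar h_{D'})=0$, so Lemma 1 bounds the advantage $\xi$ by $\epsilon+\delta$, however small $\zeta$ is.

## 4 An Algorithm for Exactly Fair and Private Classification

We now show that for equal opportunity, the obstruction in Theorem 1 is essentially the only one.

**Theorem 3.** For every $\mathcal G$, every finite $\mathcal H$, and all $\alpha,\beta,\eta,\epsilon\in(0,1]$, there is an $\epsilon$-differentially private, exactly fair, $(\alpha,\beta,\eta)$-accurate learner that uses
$$O\left(\frac{N(\kappa+\ln|\mathcal H|)}{\epsilon(\alpha\eta)^4}\,\ln\frac{12N}{\alpha\beta\eta}\right)$$
examples. If the base rates are at least $\eta$, its output also satisfies $\Gamma(h)\le\alpha$ with probability at least $1-\beta$. Its running time, in real arithmetic, is polynomial in the sample size, $|\mathcal H|$ and $|\mathcal G|$.

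We derive this from a guarantee that does not mention $\kappa$. Let $OPT_\theta$ be the least error of a classifier in $\overline{\mathcal H}$ that satisfies equal opportunity with some rate $p$ and is identically $p$ on every cell with $\mu_c<\theta$.

**Theorem 4.** Let $\alpha,\beta,\eta,\epsilon\in(0,1]$, $\gamma=\alpha\eta/12$, $L=\ln(N/(\beta\gamma))$ and $0<\theta\le\gamma/N$. Suppose
$$n\ge\frac{C_0L}{\epsilon\gamma^2}\left(\frac1\theta+\frac{N\ln|\mathcal H|}{\gamma}\right)\tag{2}$$
for a sufficiently large absolute constant $C_0$. Run on $3n$ examples, Algorithms 1 and 2 form an $\epsilon$-differentially private, exactly fair learner with outputs in $\overline{\mathcal H}$. If $D$ has base rates at least $\eta$, then with probability at least $1-\beta$,
$$err(h)\le OPT_\theta+\alpha\qquad\text{and}\qquad\Gamma(h)\le\alpha.$$

We split the sample into parts $Z_1,Z_2,Z_3$ of size $n$. The first two produce a classifier $f$ whose flow is close to a target $\tilde u\in K$. The third corrects $f$ so that its expected flow is an exact multiple of $\tilde u$. Lemmas 2–5 use the parameters of Theorem 4.

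### 4.1 Planning a Fair Classifier

Summarize a classifier in cell $c$ by the point
$$r_c(h)=\big(r_c^+(h),r_c^-(h)\big)=\big(\mathbb E[\mathbf 1_c\,y\,h],\ \eta\,\mathbb E[\mathbf 1_c(1-y)h]\big),$$
and let $r_c^Z(h)$ be its empirical value on $Z$. Then
$$err(h)=\Pr[y=1]+\sum_c\big(r_c^-(h)/\eta-r_c^+(h)\big),\qquad u_c(h,p)=r_c^+(h)-p\mu_c.\tag{3}$$

---

**Algorithm 1** Plan$(Z_1,Z_2)$

1. Let $\varphi_1,\dots,\varphi_J$ be equally spaced unit vectors in $\mathbb R^2$, where $J=\lceil7/\gamma\rceil$. For each cell $c$ and each $j$, draw $h_{c,j}\in\mathcal H$ with probability proportional to $\exp\big(\epsilon n\langle\varphi_j,r_c^{Z_1}(h)\rangle/(8J)\big)$.
2. Give cell $c$ the list $(0,1,h_{c,1},\dots,h_{c,J})$. Set $\tilde r_c(0)=0$. For every other entry $h$, obtain $\tilde r_c(h)$ by adding independent $\mathrm{Lap}(2(J+1)/(\epsilon n))$ noise to each coordinate of $r_c^{Z_2}(h)$. Extend $\tilde r_c$ linearly to weightings of the list.
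3. Set $\tilde\mu_c=\tilde r_c^+(1)$, and call $c$ *active* if $\tilde\mu_c\ge\theta/2$.
4. Solve the following linear program. Its variables are a rate $p\in[\gamma,1-\gamma]$ and, for each active $c$, a mixture $f_c$ of its list with weight at least $\gamma$ on each of $0$ and $1$. Put $\tilde u_c=\tilde r_c^+(f_c)-p\tilde\mu_c$ for active cells and $\tilde u_c=0$ otherwise. Minimize $\sum_{c\text{ active}}\big(\tilde r_c^-(f_c)/\eta-\tilde r_c^+(f_c)\big)$ subject to $\tilde u\in K$.

**Output:** the plan $(f,p,\tilde u,\tilde\mu)$, where $f=f_c$ on active cells and $f\equiv p$ elsewhere.

---

The program is always feasible, since we may take $p=1/2$ and the even mixture of the two constants. The following lemma is proved in Appendix B.

**Lemma 2.** Algorithm 1 is $\epsilon$-differentially private. If $D$ has base rates at least $\eta$, then with probability at least $1-\beta/2$ we have $err(f)\le OPT_\theta+11\gamma/\eta$, and every active cell satisfies
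$$|\tilde\mu_c-\mu_c|\le\gamma\mu_c/50,\qquad|\tilde u_c-u_c(f,p)|\le\gamma\mu_c/25.\tag{4}$$

### 4.2 Making Fairness Exact

The correction must be exact even when the plan is badly wrong. In that case some cell cannot supply its planned flow, and all other cells must reduce theirs by the same factor. We give each active cell a random *gate* that multiplies the deviations of the other cells.

A gate with values in $\{0,1\}$ will not do. It needs mean zero on some inputs, and pure privacy would then force it to be zero on all inputs. Our gates take values in $\{1,-\gamma\}$, so they can have mean zero while both outcomes remain possible.

Write $f=\gamma+(1-2\gamma)q$ with $q\in\overline{\mathcal H}$, and put $a_0=\gamma-p$ and $a_1=1-\gamma-p$. If a bit $b$ has mean $q(x,c)$, then $a_b$ has mean $f(x,c)-p$.

Let $T=(T_{c,b})$ be a table of counts indexed by active cells and bits. Write $T_c=T_{c,0}+T_{c,1}$, and let $e_{c,b}$ be the table with a single $1$ in position $(c,b)$. With $M_c=n\tilde\mu_c/2$, define a shortfall, a margin and a correction:
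$$\begin{aligned}
\Delta_c(T)&=(n+1)\tilde u_c-a_0T_{c,0}-a_1T_{c,1},\\
\operatorname{mar}_c(T)&=\max\Big\{0,\ \min\big\{T_c-M_c,\ \gamma M_c/2-|\Delta_c(T)|\big\}\Big\},\\
w_c(T)&=\Delta_c(T)/\max\{T_c,M_c\},\ \text{ clipped to }[-\gamma/2,\gamma/2].
\end{aligned}$$

Let $\mathrm{Gate}_c(T)$ equal $1$ with probability $o/(1+o)$ and $-\gamma$ otherwise, where $o=\gamma\exp(\epsilon\operatorname{mar}_c(T)/12)$. Its mean is $\psi_c(T)=(o-\gamma)/(1+o)$, which vanishes when the margin is zero. Let $\mathrm{Shift}_c(T)$ take the values $\pm\gamma$ with mean $w_c(T)$.

---

**Algorithm 2** Correct$(Z_3;f,p,\tilde u,\tilde\mu)$

1. For each positively labeled record of $Z_3$ in an active cell, draw an independent bit with mean $q(x,c)$. Let $T_{c,b}$ count the records with cell $c$ and bit $b$.
2. For each active $c$ and each $b\in\{0,1\}$, independently draw
$$B_c\sim\mathrm{Gate}_c(T),\qquad B_{c,b}\sim\mathrm{Gate}_c(T+e_{c,b}),\qquad W_{c,b}\sim\mathrm{Shift}_c(T+e_{c,b}),$$
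with one $B_c$ per cell.
3. Set $\lambda_{c,b}=p+(a_b+W_{c,b})\,B_{c,b}\prod_{c'\ne c}B_{c'}$, where the product is over active cells.

**Output:** $h=(1-q)\lambda_{c,0}+q\lambda_{c,1}$ on each active cell $c$, and $h\equiv p$ elsewhere.

---

**Lemma 3.** For every plan, Algorithm 2 is $\epsilon$-differentially private and outputs a classifier in $\overline{\mathcal H}$.

*Proof.* We have $p+a_b+W_{c,b}\in[0,1]$. This is the value of $\lambda_{c,b}$ when all its gates equal $1$. Otherwise the product of its gates has absolute value at most $\gamma$, so $|\lambda_{c,b}-p|\le\gamma$. In both cases $\lambda_{c,b}\in[0,1]$. Thus in each cell $h$ is a mixture of $0$, $1$, $q$ and $1-q$.

For privacy, consider neighboring samples and fix the bits of their common records. The two tables differ by at most two unit steps. A unit step in cell $c$ affects only that cell's three gates and two shifts.

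Such a step changes each margin by at most $1$. It therefore changes the log-probability of either gate outcome by at most $\epsilon/12$.

The step changes the numerator of $w_c$ by at most $1$, and its denominator by a factor of at most $1+1/M_c$. After clipping, $w_c$ changes by at most $1/M_c+\gamma/(2M_c)\le2/M_c$. The shift probabilities are $1/2\pm w_c/(2\gamma)\ge1/4$, so their logarithms change by at most $4/(\gamma M_c)$.

Active cells have $M_c\ge n\theta/4$, so (2) gives $\gamma M_c\ge32/\epsilon$. Each unit step thus costs at most $3\epsilon/12+8/(\gamma M_c)\le\epsilon/2$. □

**Lemma 4.** For every plan and every distribution $D$, the expectation of $u(h,p)$ over $Z_3$ and the coins of Algorithm 2 is a scalar multiple of $\tilde u$.

*Proof.* Let $\Psi(T)=\prod_{c\text{ active}}\psi_c(T)$. Each $\psi_c$ depends only on the counts of cell $c$. By independence,
$$\mathbb E[\lambda_{c,b}-p\mid T]=\Psi(T+e_{c,b})\big(a_b+w_c(T+e_{c,b})\big).$$

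Let $\pi_{c,b}$ be the probability that a record is positively labeled, lies in cell $c$ and receives bit $b$. Then $u_c(h,p)=\sum_b\pi_{c,b}(\lambda_{c,b}-p)$.

Let $T'$ be the table of $n+1$ independent records. For any function $F$,
$$\pi_{c,b}\,\mathbb E[F(T+e_{c,b})]=\mathbb E\big[\mathbf 1[\text{record }n+1\text{ is counted in }(c,b)]\,F(T')\big]=\frac{\mathbb E[T'_{c,b}F(T')]}{n+1},$$
where the second equality holds by exchangeability. Hence for active $c$,
$$\mathbb E[u_c(h,p)]=\frac1{n+1}\,\mathbb E\Big[\Psi(T')\big(a_0T'_{c,0}+a_1T'_{c,1}+T'_c\,w_c(T')\big)\Big].$$

If $\Psi(T')\ne0$, then every margin is positive, so $T'_c>M_c$ and $|\Delta_c(T')|<\gamma M_c/2$. No clipping occurs, and $T'_cw_c(T')=\Delta_c(T')$. The inner parenthesis therefore equals $(n+1)\tilde u_c$. We conclude that
$$\mathbb E[u_c(h,p)]=\mathbb E[\Psi(T')]\,\tilde u_c.$$
For inactive cells both sides are zero. □

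The next lemma is also proved in Appendix B.

**Lemma 5.** If the plan satisfies (4), then all gates equal $1$ with probability at least $1-\beta/2$.

*Proof of Theorem 4.* The two algorithms read disjoint records, so privacy follows from Lemmas 2 and 3.

Every plan has $\tilde u\in K$, and $Z_3$ is independent of the plan. Averaging Lemma 4 over plans gives $u(\bar h_D,\mathbb E[p])=\mathbb E[u(h,p)]\in K$ for every $D$. This is exact fairness.

With probability at least $1-\beta$, the conclusions of Lemmas 2 and 5 both hold. Then $|h-f|\le\gamma$ pointwise, so $err(h)\le OPT_\theta+12\gamma/\eta=OPT_\theta+\alpha$. By (4), every cell also has $|u_c(h,p)-\tilde u_c|\le2\gamma\mu_c$. Summing over a group shows that its true positive rate is within $2\gamma$ of $p$. Hence $\Gamma(h)\le4\gamma\le\alpha$. □

### 4.3 The Cost of Ignoring Light Cells

It remains to compare $OPT_\theta$ with $OPT$. This is where the circuit imbalance enters.

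**Lemma 6.** If $D$ has base rates at least $\eta$, then $OPT_\theta\le OPT+4\sqrt{\kappa N\theta}/\eta$.

*Proof.* Let $s=\sqrt{\kappa N\theta}$. We may assume $s<1$. Let $h^*$ attain $OPT$ with rate $p^*$ and flow $u^*$, and let $I=\{c:\mu_c<\theta\}$.

By Theorem 9, $u^*$ is a sum of circuits whose signs agree with those of $u^*$. Delete the circuits that meet $I$, and call the remaining sum $u'$. Then $u'\in K$ vanishes on $I$, and each $u'_c$ lies between $0$ and $u_c^*$. Every deleted circuit $v$ has $\|v\|_1\le\kappa\sum_{c\in I}|v_c|$. Since the signs agree,
$$\|u^*-u'\|_1\le\kappa\sum_{c\in I}|u_c^*|\le s^2.$$

Call $c$ *bad* if $c\in I$ or $|u^*_c-u'_c|>s\mu_c$. The values $\mu_c$ of the bad cells sum to at most $N\theta+s\le2s$, so these cells have total mass at most $2s/\eta$.

Define $h'$ to be the constant $p^*+u'_c/\mu_c$ on each bad cell, and $h^*$ elsewhere, reading $0/0$ as $0$. This constant lies in $[0,1]$, because it is between $p^*$ and the cell's true positive rate under $h^*$. The residual $d_c=u'_c-u_c(h',p^*)$ is zero on bad cells, and $|d_c|\le s\mu_c$ elsewhere. Set
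$$h''=\frac{h'+s+d_c/\mu_c}{1+2s},\qquad p''=\frac{p^*+s}{1+2s}.$$

In each cell $h''$ is a mixture of $h'$ and a constant in $[0,1]$, so $h''\in\overline{\mathcal H}$. It equals $p''$ on $I$, and its flow is $u'/(1+2s)\in K$. Since $|h''-h'|\le2s$, its error is at most $OPT+2s/\eta+2s$. □

*Proof of Theorem 3.* Apply Theorem 4 with $\alpha/2$ in place of $\alpha$, and with $\theta=\gamma^2/(N\kappa)$. By Lemma 6, $OPT_\theta\le OPT+4\gamma/\eta\le OPT+\alpha/2$. Substituting $\theta$ into (2) gives the sample size. The computation consists of $NJ$ selections from $\mathcal H$, the empirical averages, one linear program and $O(N)$ gates and shifts. □

### 4.4 Consequences

In the next two corollaries, fix constants $\alpha,\beta,\eta$ with $\alpha+\beta\le1/16$ and $\eta\le1/3$.

**Corollary 1.** Fix $\epsilon\in(0,1]$. Consider a sequence of group families $\mathcal G$ and classes $\mathcal H$ with $\ln|\mathcal H|\le\mathrm{poly}(|\mathcal G|)$. It admits $\epsilon$-differentially private, exactly fair, accurate learners with $\mathrm{poly}(|\mathcal G|)$ examples if and only if $\kappa\le\mathrm{poly}(|\mathcal G|)$.

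*Proof.* Necessity is Theorem 1. The membership matrix has distinct columns and a row of ones, so no two columns are collinear. Theorem 10 gives $N=O(|\mathcal G|^4\kappa)$ when $K\neq\{0\}$, and $N\le|\mathcal G|$ otherwise. Sufficiency now follows from Theorem 3. □

With distributional access and no privacy constraint, a learner can simply output the best fair classifier. In that setting $\kappa$ is purely a cost of privacy.

**Corollary 2.** With distributional access, an $\epsilon$-differentially private, exactly fair, accurate learner exists whenever $\zeta\le\epsilon/(3n_1)$. Here $n_1=\tilde O(N(\kappa+\ln|\mathcal H|))$ is the sample size of Theorem 3 at privacy parameter $1$. If $K\ne\{0\}$ and $\epsilon\le1/32$, no such learner exists when $\zeta>48\epsilon/\kappa$.

*Proof.* Draw $n_1$ examples and run the learner of Theorem 3 with privacy parameter $1$. Neighboring distributions can be written as $(1-\zeta)Q+\zeta R$ and $(1-\zeta)Q+\zeta R'$. Let $X\sim\mathrm{Bin}(n_1,\zeta)$. By group privacy, the probability of an event under either distribution lies between $\mathbb E[e^{-X}]$ and $\mathbb E[e^X]$ times its probability under $Q$. The ratio of these factors is at most $\exp(e\,n_1\zeta)\le e^\epsilon$.

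For the converse, use the second bound of Lemma 1 in the proof of Theorem 1. It gives $\lceil3/(2\kappa\zeta)\rceil\,\epsilon\ge1/16$, and hence $\zeta\le48\epsilon/\kappa$. □

Finally, every exactly fair private learner pays for light cells on every distribution.

**Proposition 1.** Consider an exactly fair, $\epsilon$-differentially private learner with $n$ examples and outputs in $\overline{\mathcal H}$. For every $\theta>0$ and every $D$ with base rates at least $\eta$,
$$err(\bar h_D)\ge OPT_\theta-(1+n\epsilon)N\theta/\eta.$$

*Proof.* The cells with $\mu_c<\theta$ have total mass at most $\tau=N\theta/\eta$, and we may assume $\tau<1$. Let $D'$ be $D$ conditioned on the other cells. The classifier $\bar h_{D'}\in\overline{\mathcal H}$ is fair on $D'$ with some rate $p$. Resetting it to $p$ on the deleted cells makes it feasible for $OPT_\theta$, and changes its error on $D$ by at most $\tau$. Lemma 1 completes the proof. □

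Take $\theta=\gamma/(N(1+n\epsilon))$ in Theorem 4 and Proposition 1. With $O(NL\gamma^{-3}(n+\ln|\mathcal H|/\epsilon))$ examples, our learner then comes within $2\alpha$ of the expected error of every such $n$-example learner. This holds with probability at least $1-\beta$ on each distribution with base rates at least $\eta$.

## 5 Two Attributes are Easy and Three are Hard

We now compute $\kappa$ for groups defined by attributes. Let $\mathcal C=[k]^r$ with $k\ge2$. A *marginal table* is a set $F$ of attributes, and it contributes one group for each assignment of values to $F$. For instance, fairness by race and by sex uses two tables, while fairness for each combination of race and sex uses one.

A table contained in another adds no constraint. We therefore consider tables $F_1,\dots,F_m$, none containing another, that together cover all attributes.

**Theorem 5.**

1. If $m\le2$, then $\kappa\le N$. For two attributes protected separately, $\kappa=2k$.
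2. If $m\ge3$, then $\kappa\ge2^{\lfloor k/3^{m-1}\rfloor}$.
3. For $r\ge3$ attributes protected separately, $\kappa\ge2^{k-1}$ and $\kappa=r^{\Theta(rk)}$.

The lower bounds come from chaining copies of one unbalanced circuit.

**Lemma 7.** Suppose that with $k_0$ values per attribute there is a circuit having two nonzero entries whose absolute values are in ratio $\rho>1$. Then with $k$ values per attribute, $\kappa\ge\rho^{\lfloor(k-1)/(k_0-1)\rfloor}$.

*Proof.* Suppose we have built a circuit $w$ with $|w_c/w_{c'}|=\rho^j$. Relabel the given circuit to obtain a circuit $v$ whose smaller distinguished entry lies at $c$. Apart from the attribute values of $c$, let $v$ use only fresh values not used by $w$. This takes at most $k_0-1$ fresh values per attribute.

Scale $v$ so that $v_c=-w_c$. The vector $w+v\in K$ has two entries in ratio $\rho^{j+1}$, so it suffices to show that it is a circuit.

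Let $u\in K$ be supported within $\operatorname{supp}(w+v)$. Write $u=u'+u''$, with $u'$ supported on $\operatorname{supp}w\setminus\{c\}$ and $u''$ on $\operatorname{supp}v\setminus\{c\}$. Let $\sigma$ be the sum of the entries of $u''$.

In any table, a group that meets $\operatorname{supp}v$ but does not contain $c$ involves a fresh value. Such a group misses $\operatorname{supp}w$, so $u''$ sums to zero on it. Thus $u''$ sums to $\sigma$ on the table's group containing $c$.

Writing $e_c$ for the unit vector at $c$, it follows that $u''-\sigma e_c$ and $u'+\sigma e_c$ both lie in $K$. They are therefore multiples of $v$ and $w$ respectively, and $\sigma$ determines both multiples. Hence $u$ is a multiple of $w+v$. □

*Proof of Theorem 5.* **Part 1.** For $m=1$ we have $K=\{0\}$. For $m=2$, view each cell as an edge joining its group in $F_1$ to its group in $F_2$. The circuits are the cycles of this bipartite graph, with entries of equal size and alternating sign. Thus $\kappa$ is the length of a longest cycle, which is $2k$ for the complete bipartite graph with $k$ vertices on each side.

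**Part 2.** Map $s\in[3]^m$ to the cell whose $i$th attribute is the tuple $(s_l)_{l:\,i\notin F_l}$. This uses at most $3^{m-1}$ values per attribute. No table contains another, so the attributes in $F_j$ reveal exactly the coordinates $s_l$ with $l\ne j$. The map is therefore injective, and on its image the groups of the tables are the axis-parallel lines of $[3]^m$.

For $m=3$, consider the array with slices $A$, $B$ and $-A-B$, where
$$A=\begin{pmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0&-1\\-1&0&1\\0&0&0\end{pmatrix}.$$
All its line sums vanish, and it has entries of absolute values $1$ and $2$.

Take any array with zero line sums supported within this one. Its first two slices are $aA$ and $bB$ for some scalars $a,b$, because the supports of $A$ and $B$ are cycles. Its third slice vanishes in position $(2,3)$, which forces $a=b$. So our array is a circuit.

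For $m>3$, take the tensor product with $(1,-1,0)$ in each further direction. The new lines force opposite values on the two copies, so the result is again a circuit. Now apply Lemma 7 with $k_0=3^{m-1}$ and $\rho=2$.

**Part 3.** With two values per attribute, $K$ is the space of affine dependencies among the points of $\{0,1\}^r$. The origin, the $r$ unit vectors and the all-ones vector have a unique dependency up to scale. It has entries in ratio $r-1\ge2$, so Lemma 7 gives $\kappa\ge2^{k-1}$.

For large $r$, take the matrix $A$ of Theorem 11, with $|(A^{-1})_{ij}|\ge r^{(1/2-o(1))r}$. The origin, the columns of $A$ and the $j$th unit vector have a unique dependency up to scale. It has entries in ratio $|(A^{-1})_{ij}|$. Together, the two constructions and Lemma 7 give $\kappa\ge r^{\Omega(rk)}$ for all $r\ge3$.

For the upper bound, $K$ is the kernel of a $0/1$ matrix with $rk$ rows and $r$ ones per column. By Cramer's rule, each circuit is proportional to a vector with at most $rk+1$ nonzero entries, each a signed minor of this matrix. These minors are integers, and Hadamard's inequality bounds them by $r^{rk/2}$. Hence $\kappa\le(rk+1)r^{rk/2}$. □

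Combining Theorems 1, 3 and 5, with the other parameters fixed, exactly fair private learning takes $\tilde O(k^3)$ examples for two attributes with $k$ values each. It takes $2^{\Theta(k)}$ examples for three such attributes, and $r^{\Theta(r)}$ examples for $r$ binary attributes.

The exponential bound does not require any protected group to be small. Give three attributes $2k$ values each, and place the hard distribution of Theorem 1, with total mass $1/2$, on the first $k$ values. For each attribute $i$ and each $a\le k$, add the cell with value $k+a$ in attribute $i$ and value $a$ in the other two. Give each added cell mass $1/(6k)$, feature $0$ and a uniformly random label.

Every group now has mass at least $1/(6k)$. Each added cell is the only occupied cell of some group, so every fair classifier has zero flow there. The proof of Theorem 1 then goes through, with $h^*=1/2$ on the added cells and its advantage over the constants halved.

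## A Tools

**Theorem 6** (Laplace mechanism [Dwork et al., 2006])**.** Suppose a vector statistic changes by at most $\Delta$ in $\ell_1$ norm between neighbors. Adding independent $\mathrm{Lap}(\Delta/\epsilon)$ noise to its coordinates is $\epsilon$-differentially private. Each noise term exceeds $t$ in absolute value with probability $e^{-\epsilon t/\Delta}$.

**Theorem 7** (Exponential mechanism [McSherry and Talwar, 2007])**.** Suppose each score $s(h)$ changes by at most $\Delta$ between neighbors. Drawing $h\in\mathcal H$ with probability proportional to $e^{\lambda s(h)}$ is $2\lambda\Delta$-differentially private. The chosen score is more than $t$ below the maximum with probability at most $|\mathcal H|e^{-\lambda t}$.

**Theorem 8** (Bernstein's inequality)**.** Let $X_1,\dots,X_n\in[-1,1]$ be i.i.d. with $\mathbb E[X_i^2]\le V$. For $0<\lambda\le1$, their average differs from its mean by more than $\lambda V$ with probability at most $2\exp(-\lambda^2nV/4)$.

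**Theorem 9** ([Rockafellar, 1969])**.** Every vector $u$ in a subspace of $\mathbb R^N$ is a finite sum of circuits $v$ of that subspace, each satisfying $v_cu_c>0$ whenever $v_c\ne0$.

**Theorem 10** ([Dadush et al., 2025, Theorem 1.1])**.** A real matrix with $d\ge4$ rows and pairwise non-collinear columns has at most $\pi d^4\kappa'$ columns. Here $\kappa'$ is the largest ratio between the absolute values of two nonzero entries in a circuit of its kernel.

For the membership matrix, $\kappa'\le\kappa$.

**Theorem 11** ([Alon and Vu, 1997])**.** There are invertible $r\times r$ matrices with entries in $\{0,1\}$ whose inverses have an entry of absolute value at least $r^{(1/2-o(1))r}$.

## B Omitted Proofs from Section 4

*Proof of Lemma 2.* **Privacy.** Replacing a record of $Z_1$ affects the selections in at most two cells, and changes each score $n\langle\varphi_j,r_c^{Z_1}(h)\rangle$ by at most $2$. By Theorem 7, each of the at most $2J$ affected selections is $\epsilon/(2J)$-differentially private. Replacing a record of $Z_2$ changes the statistics of Step 2 by at most $2(J+1)/n$ in $\ell_1$ norm, so Theorem 6 applies. The remaining steps are post-processing.

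**The lists are rich enough.** By the base rate assumption, each coordinate of $r_c(h)$ is the mean of a $[0,1]$-valued variable and is at most $\mu_c$. Call $c$ *heavy* if $\mu_c\ge\gamma/N$. The other cells have total mass at most $\gamma/\eta$.

By (2), $\epsilon n\gamma^3/N\ge C_0L\ln|\mathcal H|$. Theorems 7 and 8 and a union bound then show that, with probability at least $1-\beta/4$, the following hold in every heavy cell:

- every $h\in\mathcal H$ satisfies $\|r_c^{Z_1}(h)-r_c(h)\|_2\le\gamma\mu_c/10$;
- every $h_{c,j}$ maximizes $\langle\varphi_j,r_c^{Z_1}(\cdot)\rangle$ to within $\gamma\mu_c/10$.

Any unit vector $\varphi$ is within $\pi/J$ of some $\varphi_j$, and $r_c(\mathcal H)$ has diameter at most $\sqrt2\mu_c$. Thus for all $h\in\mathcal H$,
$$\langle\varphi,r_c(h)-r_c(h_{c,j})\rangle\le0.3\gamma\mu_c+\sqrt2\pi\mu_c/J\le\gamma\mu_c.$$
By the separating hyperplane theorem, for every $h\in\overline{\mathcal H}$ and every heavy $c$, some mixture $q_c$ of the cell's list satisfies
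$$\|r_c(q_c)-r_c(h)\|_2\le\gamma\mu_c.\tag{5}$$

**The estimates are accurate.** The lists are independent of $Z_2$, and (2) gives $\epsilon\gamma^2n\theta\ge C_0L$. Apply Theorems 6 and 8 with a union bound over the $2N(J+1)$ coordinates. With probability at least $1-\beta/4$, each coordinate of each $\tilde r_c(h)$ has error at most $(\gamma/200)\max\{\mu_c,\theta\}$. The same bound then holds for mixtures.

It follows that inactive cells have $\mu_c<\theta$, so they are not heavy. Active cells have $\mu_c\ge\theta/4$, so all their errors are at most $\gamma\mu_c/50$. Together with (3), this proves (4).

**The program has a good solution.** Let $h^*$ attain $OPT_\theta$ with rate $p^*$ and flow $u^*$. This flow vanishes on inactive cells. In each heavy cell choose $q_c$ by (5) with $h=h^*$. In every other active cell, let $q_c$ be the mixture of $0$ and $1$ with value $r_c^+(h^*)/\mu_c$. In both cases the residual
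$$d_c=u_c^*-\big(\tilde r_c^+(q_c)-p^*\tilde\mu_c\big)$$
satisfies $|d_c|\le\gamma\mu_c+\gamma\mu_c/25\le2\gamma\tilde\mu_c$.

Put $\nu_c=3\gamma+(1-6\gamma)d_c/\tilde\mu_c$, which lies in $[\gamma,5\gamma]$. Let $f'_c$ give weight $1-6\gamma$ to $q_c$, weight $\nu_c$ to the constant $1$, and weight $6\gamma-\nu_c$ to the constant $0$. With $p'=(1-6\gamma)p^*+3\gamma$, we have
$$\tilde r_c^+(f'_c)-p'\tilde\mu_c=(1-6\gamma)u_c^*.$$
Hence $(f',p')$ is feasible. Extend $f'$ by $p'$ on inactive cells.

We compare the error of $f'$ with that of $h^*$. Cells that are not heavy cost at most $\gamma/\eta$. By (3) and (5), replacing $h^*$ with $q_c$ in the heavy cells costs at most $2\gamma/\eta$. Replacing $q_c$ with $f'_c$ costs at most $6\gamma$. Thus $err(f')\le OPT_\theta+9\gamma/\eta$.

Up to an additive constant, the program's objective estimates the error on active cells to within $\gamma/(25\eta)$. The inactive cells have mass at most $\gamma/\eta$. Therefore
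$$err(f)\le err(f')+\frac{2\gamma}{25\eta}+\frac\gamma\eta\le OPT_\theta+\frac{11\gamma}\eta.\qquad\square$$

*Proof of Lemma 5.* Fix an active cell and write $M=M_c$. By (2), $\epsilon\gamma^2M\ge C_0L/4$. By (4), $\mathbb E[T_c]=n\mu_c\in[1.9M,2.1M]$ and $|\tilde u_c|\le2$. Moreover,
$$|\mathbb E[\Delta_c(T)]|=|(n+1)\tilde u_c-n\,u_c(f,p)|\le\gamma n\mu_c/25+2\le0.084\gamma M+2.$$

Up to a constant, both $T_c$ and $\Delta_c(T)$ are sums of $n$ i.i.d. terms in $[-1,1]$ with second moment at most $\mu_c$. By Theorem 8, except with probability $4e^{-\Omega(\gamma^2M)}$,
$$T_c\ge1.5M\qquad\text{and}\qquad|\Delta_c(T)-\mathbb E[\Delta_c(T)]|\le\gamma M/8.$$

On this event, the margin of cell $c$ at each of $T$, $T+e_{c,0}$ and $T+e_{c,1}$ is at least $0.29\gamma M-3\ge\gamma M/4$. Each of the cell's three gates then differs from $1$ with probability at most $\gamma^{-1}e^{-\epsilon\gamma M/48}$. For large enough $C_0$, these failure probabilities sum to at most $\beta/(2N)$. A union bound over the cells completes the proof. □
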